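# The Rate Loss of Integral Precoding for Channels with Discrete Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

$M$-ary transmission over the AWGN channel with causally known i.i.d. discrete interference is studied, with the input required to be uniform for each interference symbol. The best such precoder solves a linear program. An integrality constraint reduces the precoder to one permutation of the constellation per interference symbol. It is shown that this constraint costs at most $2+\ln 2$ nats, whatever the constellation, the interference and the noise power. As $M\to\infty$ it costs at most $\kappa+o(1)$, where
$$\kappa=\sum_{d\ge2}\frac{\ln d}{d(d-1)}\approx1.2577\text{ nats}\approx1.8145\text{ bits}.$$
The same bounds hold for every finite state-dependent channel. The constant $\kappa$ is the best possible: it is approached by AWGN channels whose constellations have sufficiently high dimension. For real constellations the exact constant is not determined, but channels are constructed with capacity at least $\ln M-\epsilon$ and loss at least $1-\ln2-\epsilon$ nats.

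**Index Terms**

Causal side information, interference, precoding, integrality gap, multi-dimensional assignment, random matchings.

## I. Introduction

Interference that is known to the transmitter in advance does not reduce the capacity of the power-constrained AWGN channel [1], [2]. When it is known only causally, the capacity is given by Shannon's formula [3], in which the code letters are functions from the interference alphabet to the input alphabet. With $M$ inputs and $Q$ interference levels there are $M^Q$ such functions.

Farmanbar and Khandani [4] proposed two simplifications. Under *uniform transmission*, the input is uniform for every interference symbol, and maximizing the rate is a linear program. Under the further *integrality constraint*, only $M$ functions are used, and the program becomes a multi-dimensional assignment problem [5]. They showed that integrality costs nothing when $Q=2$, when the channel is noise-free with equally spaced inputs, and when a convexity condition holds. They left open whether it ever costs anything. We know of no later bound on this loss.

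The closest work concerns either other objectives or the linear program alone. Integral solutions can be suboptimal for other multi-marginal costs [6]. Functional representation lemmas [7] give lower bounds on the rate of uniform transmission. In the noise-free case, [8] implies that this rate is at least $\ln M-1$, and [9] characterizes when it equals $\ln M$. These results allow more than $M$ functions.

In this paper, we ask whether the loss is bounded by a universal constant, and what that constant is. We find that for large $M$ the worst loss over all channels is $\kappa$, and that AWGN channels of high dimension are asymptotically the worst. We also show that the loss can exceed $0.44$ bit on the real channel of [4], which answers the question left there.

Section II defines the channel and the two rates. Section III proves the upper bound. Section IV introduces a family of channels from which the lower bounds are obtained, for high-dimensional constellations in section V and for real constellations in section VI. Section VII concludes the paper.

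## II. The Channel Model

Logarithms are natural, $[M]=\{1,\ldots,M\}$ and $x_+=\max(x,0)$. The AWGN channel of dimension $n$ is
$$Y=X+S+N. \tag{1}$$
The input $X$ lies in a constellation $\mathcal X\subset\mathbb R^n$ of $M$ points. The interference $S$ is i.i.d. on a set $\mathcal S\subset\mathbb R^n$ of $Q$ points and is known causally at the encoder. By scaling, we take $N$ to be standard Gaussian. The channel of [4] has $n=1$.

A *strategy* is a function $t:\mathcal S\to\mathcal X$, and $f(y|t)$ denotes the density of $Y$ when $X=t(S)$. The capacity is the maximum of $I(T;Y)$ over random strategies $T$ independent of $S$ [3]. We compare two restricted maxima.

- $R_U$ is the maximum over all $T$ such that $T(s)$ is uniform on $\mathcal X$ for every $s$.
- $R_I$ is the maximum over *integral precoders*. Here $T$ is uniform on $M$ strategies $t_1,\ldots,t_M$, and $i\mapsto t_i(s)$ is a bijection onto $\mathcal X$ for every $s$.

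These are the rates given by program (15) of [4] without and with the integrality constraint. The *loss* is $R_U-R_I$. For an integral precoder we call $i\in[M]$ a *symbol* and identify $T$ with it. The same definitions apply to any state-dependent discrete memoryless channel (SD-DMC) with finite alphabets.

Throughout, $D$ is a random variable with
$$\Pr\{D=d\}=\frac1{d(d-1)},\quad d\ge2,\qquad\text{so that}\qquad \kappa=\mathrm E\ln D. \tag{2}$$

## III. An Upper Bound on the Loss

### A. Assignment from Random Lists

We first assign distinct values to $M$ agents so that each value is cheap to point to in a random list. The same task arises in perfect hashing [10], where a cost of about $1.83$ bits was found experimentally [11]. The distribution (2) and the peeling analysis below come from erasure coding [12].

*Lemma 1:* There are numbers $\kappa_M\le2+\ln2$ with $\limsup\kappa_M\le\kappa$, and for each $M$ a random nonnegative sequence $q=(q_1,q_2,\ldots)$ with sum at most one, such that the following holds. Give each agent $i\in[M]$ an independent copy $q^i$ of $q$ and an independent list $h^i_1,h^i_2,\ldots$ of i.i.d. uniform values in $[M]$. Then positions $J_i$ can be chosen, as functions of these data, so that $i\mapsto h^i_{J_i}$ is almost surely a bijection and
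$$\frac1M\sum_i\mathrm E\ln\frac1{q^i_{J_i}}\le\kappa_M.$$

*Proof:* We begin with a *greedy step*. Suppose that $\rho M$ agents and $\rho M$ values are unassigned and that these agents have fresh lists. Each in turn takes the first free value on its list. When $r$ values are free, the position $j$ is geometric with $\mathrm E[j(j+1)]=2M^2/r^2$. Give position $j$ the weight $\beta/(j(j+1))$. By Jensen's inequality and $r!\ge(r/e)^r$, the expected total cost divided by $M$ is at most
$$\rho\ln\frac{2e^2}{\beta\rho^2}. \tag{3}$$
Taking $\rho=\beta=1$ gives $2+\ln2$.

Now fix $\ell\ge2$, and let each agent draw a copy of $D$. If $D\le\ell$, its first $D$ values form its *short list*, and $q_j=(1-1/\ell)/D$ for $j\le D$. All other $q_j$ with $j\le\ell$ are zero, and $q_{\ell+j}=1/(\ell j(j+1))$ for $j\ge1$.

We proceed in rounds. Any remaining agent whose short list contains a value that is on no other remaining short list takes that value and leaves. The values so taken are distinct.

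As $M\to\infty$, a neighborhood of fixed depth of an agent converges to a branching tree. In this tree, each value has a $\mathrm{Poisson}(1/(d-1))$ number of child agents with $D=d$, for $2\le d\le\ell$, and each such agent has $d-1$ child values. Call no value $0$-free, and call a value $r$-free if each of its child agents has an $(r-1)$-free child. By induction, an agent with an $r$-free child has left after $r$ rounds. The probability $z_r$ of being $r$-free satisfies
$$z_0=0,\qquad z_{r}=\exp\Big(-\sum_{j=1}^{\ell-1}\frac{(1-z_{r-1})^j}{j}\Big).$$
This map is increasing. It exceeds $z$ at every $z\in[0,1)$, because the full series sums to $-\ln z$. Hence $z_r\to1$, and the expected fraction of agents that never leave is $1/\ell+o(1)$.

Assign these agents by the greedy step, using the positions after $\ell$. Since (3) is concave in $\rho$, the cost is at most
$$\kappa-\ln(1-1/\ell)+\frac{\ln(2e^2\ell^3)}{\ell}+o(1).$$
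Let $\ell$ grow slowly with $M$, and use the better of the two schemes. ■

### B. Rounding the Linear Program

*Theorem 1:* For every AWGN channel (1) and every SD-DMC with $M$ inputs,
$$R_U-R_I\le\kappa_M.$$

*Proof:* Let $T^*$ achieve $R_U$, with output $Y^*$. Give each symbol $i$ a sequence $q^i$ as in lemma 1 and i.i.d. copies $T^i_1,T^i_2,\ldots$ of $T^*$, all independent. For fixed $s$, the values $T^i_j(s)$ are i.i.d. uniform on $\mathcal X$. Apply lemma 1 to them to obtain positions $J_i(s)$, and put
$$t_i(s)=T^i_{J_i(s)}(s).$$
Almost every realization is an integral precoder. Its input is uniform given $S$, so $h(Y)=h(Y^*)$. For each realization, with $i$ uniform on $[M]$, Gibbs' inequality gives
$$h(Y|T)\le\mathrm E\Big[-\ln\sum_jq^i_jf(Y|T^i_j)\Big]\le\mathrm E\ln\frac1{q^i_{J_i(S)}}-\mathrm E\ln f\big(Y\,\big|\,T^i_{J_i(S)}\big). \tag{4}$$

We average (4) over the realizations. The first term is then at most $\kappa_M$. For the second, fix $S=s$ and condition on all sequences $q^i$ and all values $T^i_j(s)$. This determines the positions, and the input $X=t_i(s)$ is uniform. Given $i$ as well, the strategy $T^i_{J_i(s)}$ has the law of $T^*$ conditioned on $T^*(s)=X$.

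Thus $(T^i_{J_i(S)},S,Y)$ has the law of $(T^*,S,Y^*)$, and the second term averages to $h(Y^*|T^*)$. Some realization therefore has $I(T;Y)\ge R_U-\kappa_M$. For an SD-DMC, replace densities and differential entropies by probabilities and entropies. ■

The bound does not depend on $Q$, because the same lists of strategies serve all interference symbols.

## IV. Cyclic Channels

For the lower bounds, the state should rearrange the signals at random, whereas additive interference can only translate them. We therefore place many random arrangements along a line and let the interference slide them.

Fix a finite set $\Phi$, an integer $m$, and signals $v(\phi,c)$ for $\phi\in\Phi$ and $c\in[m]$. Take a sequence $\phi_0,\ldots,\phi_{L-1}\in\Phi$, indexed modulo $L$. The *cyclic channel* has $M=Lm$ inputs $(u,c)$, with $0\le u<L$ and $c\in[m]$. Its state $S$ is uniform on $\{0,\ldots,Q-1\}$, where $Q=\lfloor\sqrt L\rfloor$. Its output is $(b,V)$ with $b=u+S\bmod L$. We use two cases.

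- *Gaussian case:* $v\in\mathbb R^n$ and $V=v(\phi_u,c)+Z$, with $Z$ standard Gaussian.
- *Deterministic case:* $v\in\{0,\ldots,n-1\}$ is injective in $c$, and $V=v(\phi_u,c)$.

*Lemma 2:* There is an AWGN channel (1) with the same $M$ and $Q$ whose rates $R_U$ and $R_I$ differ from those of the cyclic channel by $o(1)$ as $L\to\infty$. Its dimension is $n+1$ in the Gaussian case and $1$ in the deterministic case.

*Proof:* In the Gaussian case use the points $(\lambda u,v(\phi_u,c))$ and the interference $(\lambda S,0)$. In the deterministic case use the points $\lambda(nu+v(\phi_u,c))$ and the interference $\lambda nS$. As $\lambda\to\infty$, Fano's inequality gives $I(T;Y)\to I(T;u+S,V)$, uniformly in $T$.

The pair $(u+S,V)$ is equivalent to $(b,V)$ together with the indicator of $u+S\ge L$. Under uniform transmission this event has probability at most $Q/L$, so its entropy is $o(1)$. Coincident points, if any, can be separated by an arbitrarily small perturbation, under which both rates are continuous. ■

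We call $b$ a *block* and $(b,c)$ a *cell*. Given $S$, the inputs correspond bijectively to the cells, and cell $(b,c)$ carries the signal $v(\psi_b,c)$, where
$$\psi_b=\phi_{b-S}.$$
An integral precoder is thus a perfect matching of symbols to cells for each value of $S$.

Let $\nu(G)$ denote the largest weight of a matching in a weighted bipartite multigraph $G$. It is known that $\nu$ can be approximated locally [13]. The form we need is proved in Appendix I.

*Lemma 3:* For all $K,\epsilon>0$ there are a radius $r$ and a bounded function $\varphi$ of rooted weighted graphs, invariant under isomorphism, such that
$$\Big|\nu(G)-\sum_{x}\varphi(B_r(x))\Big|\le\epsilon\,|G|$$
whenever the weights of $G$ lie in $[0,K]$. Here $B_r(x)$ is the ball of radius $r$ about vertex $x$, and $|G|$ is the total number of vertices and edges.

This allows us to replace $\psi$ by a sequence $\psi^*$ that is uniform on $\Phi^L$. A *rule* assigns to each $\psi\in\Phi^L$ a graph $G(\psi)$ between symbols and cells. We require that $G(\psi)$ has at most $e^KM$ edges, that its weights lie in $[0,K]$, and that the edges at block $b$ depend only on $\psi_b$.

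*Lemma 4:* Fix $\Phi$, $m$ and $K$. The sequences $(\phi_u)$ can be chosen so that, as $L\to\infty$, every $\psi_b$ is within $o(1)$ of uniform in total variation and
$$\mathrm E\,\nu(G(\psi))=\mathrm E\,\nu(G(\psi^*))+o(M),$$
uniformly over all blocks and all rules.

*Proof:* Draw the $\phi_u$ independently and uniformly. Fix $j$ distinct blocks and a pattern in $\Phi^j$. The fraction of states that produce this pattern has mean $|\Phi|^{-j}$. It depends on at most $jQ$ of the $\phi_u$, each of which changes it by at most $j/Q$. By the bounded differences inequality [14], it deviates from its mean by more than $\delta$ with probability at most $2\exp(-2\delta^2Q/j^3)$.

There are only polynomially many choices in $L$. We can therefore fix the sequences so that, for each $j$, all $j$-dimensional marginals of $\psi$ approach the uniform law, uniformly.

Given a rule, call a symbol and a block partners if they are joined in some $G(\psi)$. There are at most $|\Phi|e^KM$ such pairs. Remove the edges at all symbols and blocks with more than $\Delta$ partners. This changes $\nu$ by at most $K(m+1)|\Phi|e^KM/\Delta$.

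Each term in lemma 3 now depends on a fixed set of coordinates of $\psi$, whose size is bounded in terms of $r$ and $\Delta$. Its expectations under $\psi$ and $\psi^*$ thus differ by $o(1)$. Finally, let $\Delta\to\infty$ and $\epsilon\to0$. ■

## V. Constellations of High Dimension

### A. A Bound on Random Matchings

The next lemma is proved in Appendix II. Its right side is a weighted analogue of the formula for the matching number of a sparse random graph [15].

*Lemma 5:* Let $G$ join $M$ cells to a random set of rows of finitely many types. The numbers of rows of the types $y$ are independent $\mathrm{Poisson}(\lambda_y)$ variables, and a row of type $y$ has weight $w(y,c)\ge0$ to cell $c$. For any i.i.d. nonnegative $P_1,P_2,\ldots$ independent of $D$,
$$\mathrm E\,\nu(G)\le\sum_y\lambda_y\,\mathrm E\max_c\,(w(y,c)-P_c)_++M\,\mathrm E\min(P_1,\ldots,P_D). \tag{5}$$

In our channel the symbols will not be independent rows. They will reach the cells through *tokens*, and a precoder may let its symbols share tokens in any pattern. We show that sharing cannot help.

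*Lemma 6:* For every $\epsilon>0$ there are $K$ and $m_0$ such that the following holds for all $m\ge m_0$ and all $L$. Let each token $\theta$ belong to a block and fall in a uniformly random cell of that block, independently of the other tokens. Let $q_{i\theta}\ge0$ satisfy $\sum_\theta q_{i\theta}\le1$ for each symbol $i$. Whenever $q_{i\theta}\ge e^{-K}$, join $i$ to the cell of $\theta$ by an edge of weight $K+\ln q_{i\theta}$. Then
$$\mathrm E\,\nu(G)\le M(K-\kappa+\epsilon).$$

*Proof:* Each symbol has at most $e^K$ edges.

*Step 1: Separating shared tokens.* Split the edges through one token into two groups $E_1$ and $E_2$, and fix the cells of all other tokens. Let $F(c,c')$ be the value of $\nu$ when $E_1$ ends at $c$ and $E_2$ ends at $c'$. We claim that
$$F(c,c)+F(c',c')\le F(c,c')+F(c',c). \tag{6}$$
Take optimal matchings for the two terms on the left. Each uses at most one edge of $E_1\cup E_2$. If some group is used by neither, then one matching is feasible for $(c,c')$ and the other for $(c',c)$, and (6) follows.

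Otherwise, by symmetry, the first uses $e_1\in E_1$ at $c$ and the second uses $e_2\in E_2$ at $c'$. Both are feasible for $(c,c')$, so the left side of (6) is at most $2F(c,c')$. In their multiset union, move $e_1$ to $c'$ and $e_2$ to $c$. The degrees and the total weight do not change. The result is bipartite with degrees at most two, so it splits into two matchings, both feasible for $(c',c)$. The left side is therefore also at most $2F(c',c)$. This proves (6).

Averaging (6) over independent $c$ and $c'$ shows that splitting a token does not decrease $\mathrm E\nu$. We may thus assume that every edge chooses its cell independently.

*Step 2: Passing to Poisson rows.* Remove the edges of every block that receives more than $\Delta m$ edges. This lowers $\nu$ by at most $Ke^KM/\Delta$. Let $G'$ be obtained by replacing each symbol with a $\mathrm{Poisson}(1)$ number of independent copies.

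We compare both graphs with one branching process. A cell of block $b$ has, for each edge directed to $b$, a $\mathrm{Poisson}(1/m)$ number of copies of the symbol owning that edge. Each other edge of such a symbol leads to a new cell. The mean offspring is at most $\max(\Delta,e^K)$, so the expected size of the first $r$ generations is bounded independently of $m$, $L$ and $q$.

Explore either graph from a given cell or symbol. In $G'$, start from an added copy of the symbol, as the Poisson sum over vertices requires. The first $j$ steps can be coupled to the branching process with failure probability $O(j^2/m)$, the constant depending only on $K$ and $\Delta$. Indeed, a failure requires meeting a cell or symbol twice, or an error in replacing at most $\Delta m$ Bernoulli variables of mean $1/m+O(j/m^2)$ by $\mathrm{Poisson}(1/m)$ variables.

Lemma 3 now gives $\mathrm E\nu(G)\le\mathrm E\nu(G')+o(M)$ as $m\to\infty$, uniformly in $L$ and $q$.

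*Step 3: Choosing $P$.* Let $U,U_1,U_2,\ldots$ be i.i.d. exponential with mean one. Apply lemma 5 to $G'$ with $P_c=(K/2+\ln U_c)_+$. A type is a symbol together with the cells of its edges, so $\sum_y\lambda_y=M$.

The weights of a type have the form $(K+\ln q_c)_+$ with $\sum_cq_c\le1$. Since $\min_cU_c/q_c$ is exponential with rate at most one,
$$\mathrm E\max_c\,(w(y,c)-P_c)_+\le\mathrm E(K/2-\ln U)_+.$$
Also, $\min(U_1,\ldots,U_D)$ has the law of $U/D$. Hence
$$\frac{\mathrm E\nu(G')}M\le\mathrm E(K/2-\ln U)_++\mathrm E(K/2+\ln U-\ln D)_+.$$
The right side is $K-\kappa+o(1)$ as $K\to\infty$. Choose $K$, then $\Delta$, then $m_0$. ■

### B. Tightness of Theorem 1

*Theorem 2:* For every $\epsilon>0$ there is a dimension $n$ in which AWGN channels (1) with arbitrarily large $M$ satisfy
$$R_U-R_I\ge\kappa-\epsilon.$$

*Proof:* Take $K$ from lemma 6, and put $d=\lfloor e^K\rfloor+1$ and $\eta=\epsilon/d$. We choose $a$, $k$, $m$ and $L$ large, in this order. Write $R_0=a^2/2\ge K$ and $\chi=e^{a^2}-1$. Terms $o(1)$ refer to $L\to\infty$.

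Let $\Phi$ be the set of all maps $\phi:[km]\to[m]$. Let $v(\phi,c)=a\mathbf 1_\xi\in\mathbb R^{km}$, where $\xi=\phi^{-1}(c)$. We use the Gaussian cyclic channel with the sequence of lemma 4. The tokens are the pairs $(b,\tau)$ with $\tau\in[km]$, and $(b,\tau)$ lies in cell $(b,\psi_b(\tau))$. Put $\Lambda_\tau(z)=e^{az_\tau-R_0}$.

*Step 1: The rate $R_U$.* Draw a token $(b,\tau)$ uniformly. For each $\phi\in\Phi$, couple $\phi(\tau)$ maximally with a uniform $c_\phi\in[m]$, independently of $b$. In state $s$, send $u=b-s\bmod L$ and $c=c_{\phi_u}$. This is uniform transmission.

For uniform $\phi$, the cell sizes have mean $k$ and variance at most $k$. The transmitted set $\xi$ therefore misses $\tau$ with probability at most $1/(2\sqrt k)+o(1)$. Also $\mathrm E|\xi|=k$. Using a posterior proportional to $\Lambda_\tau(V)$ and Jensen's inequality,
$$I(\tau;V)\ge\mathrm E\ln\Lambda_\tau(V)-\ln\mathrm E\frac1{km}\sum_{\tau'}\Lambda_{\tau'}(V)\ge R_0-\frac{R_0}{\sqrt k}-\ln\Big(1+\frac\chi m\Big)-o(1).$$
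The receiver sees $b$, which is independent of $\tau$. Hence
$$R_U\ge\ln L+R_0-\epsilon-o(1). \tag{7}$$

*Step 2: Scores of an integral precoder.* Fix an integral precoder. Let $g_i(b,z)$ be the output density of symbol $i$ relative to counting measure times the standard Gaussian measure $\gamma$. Define the score
$$\sigma_i(b,\xi)=\mathrm E\ln\big(\eta+g_i(b,a\mathbf 1_\xi+Z)\big).$$
Comparing with the output law that is uniform in $b$ and $\gamma$ in $z$ gives
$$I(T;b,V)\le\ln L+\mathrm E\,\sigma_T(b,\xi), \tag{8}$$
where $\xi$ is the set carried by the cell used. We establish three properties of the scores. The first two use the inequality $\mathrm E_P\ln F\le D(P\|\mu)+\ln\int F\,d\mu$.

(a) For every $\xi$, we have $\sigma_i(b,\xi)\le R_0|\xi|+\epsilon$. This is the inequality with $\mu=\gamma$.

(b) For any set of at most $d$ tokens, $\sum e^{\sigma_i(b,\{\tau\})}\le e^{R_0+2\epsilon}$.

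To see this, draw a token $\Theta=(b,\tau)$ from the set with probability proportional to $e^{\sigma_i(b,\{\tau\})}$. Let $P$ be the law of $W=(b,a\mathbf 1_{\{\tau\}}+Z)$. Let $\mu$ be counting measure on the blocks involved times $\gamma$. For $a$ large in terms of $d$ and $\epsilon$, Fano's inequality gives
$$D(P\|\mu)=R_0-I(\Theta;W)\le R_0-H(\Theta)+\epsilon.$$
Moreover, $\int(\eta+g_i)\,d\mu\le1+\epsilon$. Thus $\mathrm E\sigma_i+H(\Theta)\le R_0+2\epsilon$, and the left side is the logarithm of the sum in (b).

(c) There is a set $\mathcal J_i$ of tokens, of size bounded independently of $m$ and $L$, such that
$$\sigma_i(b,\xi)\le\sigma_i(b,\xi')+\epsilon\quad\text{whenever }|\xi|\le2k,\qquad \xi'=\{\tau\in\xi:(b,\tau)\in\mathcal J_i\}.$$

To prove this, put $\ell_b=\ln(1+g_i(b,\cdot)/\eta)$. Since $\ln^2(1+x)\le x$, we have $\sum_b\|\ell_b\|_{L^2(\gamma)}^2\le1/\eta$. The functions $\chi^{-|A|/2}\prod_{\tau\in A}(\Lambda_\tau-1)$, for $A\subseteq[km]$, are orthonormal. Let $\hat\ell_b(A)$ be the corresponding coefficients. The density of $a\mathbf 1_\xi+Z$ relative to $\gamma$ is $\prod_{\tau\in\xi}\Lambda_\tau$, so
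$$\sigma_i(b,\xi)=\ln\eta+\sum_{A\subseteq\xi}\chi^{|A|/2}\hat\ell_b(A).$$
Put $\delta=\epsilon(1+\sqrt\chi)^{-2k}$. Let $\mathcal J_i$ contain $(b,\tau)$ whenever $\tau\in A$ for some $A$ with $|A|\le2k$ and $|\hat\ell_b(A)|>\delta$. Bessel's inequality gives $|\mathcal J_i|\le2k/(\eta\delta^2)$. The terms with $A\not\subseteq\xi'$ total at most $\epsilon$, which proves (c).

*Step 3: The rate $R_I$.* For $\theta=(b,\tau)$, put $q_{i\theta}=e^{\sigma_i(b,\{\tau\})-R_0-2\epsilon}$ if this is at least $e^{-K}$, and $q_{i\theta}=0$ otherwise. By (b), fewer than $d$ of these are nonzero for each $i$, and their sum is at most one. Let $G(\psi)$ be the graph of lemma 6.

Suppose that symbol $i$ uses a cell with at most $2k$ tokens, at most one of which is in $\mathcal J_i$. Let $w$ be the largest weight joining $i$ to this cell, or zero if there is no edge. By (a) and (c),
$$\sigma_i(b,\xi)\le R_0-K+3\epsilon+w.$$

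Two cases remain, and we bound both by (a). Each cell is used with probability $1/M$ in every state. By the binomial tail bound, cells with more than $2k$ tokens therefore contribute at most $\epsilon+o(1)$ to (8) when $k$ is large. Two tokens of $\mathcal J_i$ share a cell with probability at most $|\mathcal J_i|^2/m+o(1)$. The other case thus contributes at most $\epsilon+o(1)$ when $m$ is large.

In each state the precoder is a matching, so its weights $w$ total at most $\nu(G(\psi))$. By (8) and lemmas 4 and 6,
$$R_I\le\ln L+R_0-K+5\epsilon+(K-\kappa+\epsilon)+o(1).$$
Together with (7), this gives $R_U-R_I\ge\kappa-7\epsilon-o(1)$. Lemma 2 yields an AWGN channel of dimension $km+1$, and $\epsilon$ was arbitrary. ■

Theorems 1 and 2 determine the worst loss.

*Corollary 1:* With the supremum taken over all AWGN channels (1) with $M$ inputs, in all dimensions,
$$\limsup_{M\to\infty}\ \sup\,(R_U-R_I)=\kappa.$$

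## VI. Real Constellations

We now return to dimension one. In the following channels, uniform transmission removes the interference almost entirely, but no integral precoder does. The proof uses the random-order entropy method of [16], [17].

*Theorem 3:* For every $\epsilon>0$ there are AWGN channels (1) with $n=1$ and arbitrarily large $M$ such that
$$R_U\ge\ln M-\epsilon,\qquad R_I\le\ln M-(1-\ln2)+\epsilon.$$

*Proof:* We choose $K$, $k$, $m$ and $L$ large, in this order. Let $\Phi$ be the set of partitions of $[km]$ into $m$ parts of size $k$, listed by their smallest elements. Let $v(\phi,c)$ be the index of the $c$th part among all $k$-subsets of $[km]$. By lemma 2, it suffices to study the deterministic cyclic channel, with the sequence of lemma 4. We regard its output $Y$ as a set of $k$ tokens $(b,\tau)$ of one block.

Choose a token uniformly and always use the cell that contains it. This is uniform transmission. There are $kM$ tokens and the output leaves $k$ candidates, so $R_U=\ln M$.

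Now fix an integral precoder and put $H_0=H(T|Y)$. We must show that $H_0\ge1-\ln2-\epsilon$.

*Step 1: Reduction to independent blocks.* Let $q(i|y)=\Pr\{T=i|Y=y\}$, taken as zero if $y$ never occurs. Join $i$ to a cell with content $y$, with weight $K+\ln q(i|y)$, whenever $q(i|y)\ge e^{-K}$. This is a rule, and $\mathrm E\nu(G(\psi))\ge M(K-H_0)$. By lemma 4, the same holds for $\psi^*$ up to $o(M)$.

Give every possible output $y$ an independent list $h^y$ of uniform symbols. For each value of $\psi^*$, take an optimal matching of $G(\psi^*)$ and complete it by the greedy step, with the unmatched outputs as agents. This defines an integral precoder for the channel with state $\psi^*$. With $\beta=e^{-K/2}$, bound its equivocation $H^*=H(T|Y)$ by Gibbs' inequality, using
$$(1-\beta)q(i|y)+\beta\sum_j\frac{\mathbf 1\{h^y_j=i\}}{j(j+1)}.$$
By (3), some realization of the lists gives, as $L\to\infty$,
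$$H^*\le H_0-\ln(1-\beta)+\max_{0\le\rho\le1}\Big(\rho\ln\frac{2e^2}{\beta\rho^2}-K\rho\Big)+o(1)=H_0+O(e^{-K/4})+o(1).$$
It remains to bound $H^*$ from below. From here on, $o(1)$ refers to $m\to\infty$ and is uniform in $L$.

*Step 2: An overlap bound.* Let $Y_i$ be the output of symbol $i$, which is a function of $\psi^*$. Then $Y=Y_T$ is a uniform $k$-set in a uniform block. Define
$$p_{i\theta}=\Pr\{\theta\in Y_i\},\qquad p_\theta=\max_ip_{i\theta},\qquad\omega=\frac1M\sum_{i,\theta}p_{i\theta}^2=\mathrm E\sum_{\theta\in Y}p_{T\theta}.$$
For each $i$,
$$\sum_{\theta\in Y}p_{i\theta}\le\max_{\theta\in Y}p_\theta+\sum_{\{\theta,\theta'\}\subseteq Y}\Big(\sum_jp_{j\theta}p_{j\theta'}\Big)^{1/2},$$
where the sum runs over pairs of distinct tokens. We have $\sum_ip_{i\theta}=1$ and $\sum_\theta p_{i\theta}=k$. For a random pair in a block, the sum under the root thus has mean at most $k/(km-1)$. Hence $\omega\le\mathrm E\max_{\theta\in Y}p_\theta+o(1)$.

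Suppose that $\alpha m$ tokens of a block have $p_\theta>z$. A uniform $k$-set of that block meets them with probability at most
$$1-(1-\alpha/k)^k+o(1)\le1-e^{-\alpha}+\frac1k+o(1)\le\alpha z+(1-z+z\ln z)+\frac1k+o(1).$$
Integrate over $z\in[0,1]$ and average over the blocks. The first term gives $\sum_\theta p_\theta^2/(2M)\le\omega/2$, and the second gives $1/4$. Therefore
$$\omega\le\frac12+\frac2k+o(1). \tag{9}$$

*Step 3: An entropy bound.* We have $H(Y)=\ln\big(L\binom{km}k\big)$ and $H(\psi^*)=L\ln\frac{(km)!}{k!^m\,m!}$. By Stirling's formula,
$$H^*=\ln M+\frac1M\sum_iH(Y_i)-H(Y)=\frac1M\Big(\sum_iH(Y_i)-H(\psi^*)\Big)-(k-1)+o(1). \tag{10}$$

Give the symbols i.i.d. uniform marks $x_i\in[0,1]$, and reveal the $Y_i$ in decreasing order of their marks. Let $\mu_i$ be the law of $Y_i$, and let $\mathcal A_i$ be the family of outputs disjoint from all those revealed before $Y_i$. The outputs determine $\psi^*$, and $Y_i\in\mathcal A_i$. The chain rule and Gibbs' inequality with $\mu_i(\cdot\,|\mathcal A_i)$ give
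$$H(\psi^*)\le\sum_i\big(H(Y_i)+\mathrm E\ln\mu_i(\mathcal A_i)\big).$$

Condition on $\psi^*$ and on $x_i=x$. A set $y$ whose tokens lie in $k$ different cells belongs to $\mathcal A_i$ with probability $x^{k-1}$ if it meets $Y_i$, and with probability $x^k$ otherwise.

Now draw $y$ from $\mu_i$, independently of $\psi^*$. It has two tokens in one cell with probability at most $k^2/m$. It meets $Y_i$ with probability at most $\sum_\theta p_{i\theta}^2$. Jensen's inequality gives
$$\frac1M\sum_i\mathrm E\ln\mu_i(\mathcal A_i)\le\int_0^1\ln\Big(x^{k-1}\big(x+\omega(1-x)\big)+\frac{k^2}m\Big)dx.$$
Combining this with (9) and (10),
$$H^*\ge-\int_0^1\ln\Big(x+\Big(\frac12+\frac3k\Big)(1-x)\Big)dx-o(1).$$
As $k\to\infty$, the first term tends to $-\int_0^1\ln\frac{1+x}2\,dx=1-\ln2$. ■

In theorems 2 and 3, the interference is uniform on at most $\sqrt M$ equally spaced points. The irregularity lies entirely in the constellation.

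## VII. Conclusion

We showed that the integrality constraint of [4] costs at most $2+\ln2$ nats relative to optimal uniform transmission, and at most $\kappa+o(1)$ for large $M$. The constant $\kappa\approx1.8145$ bits cannot be lowered when constellations of any dimension are allowed.

For real constellations, the worst loss for large $M$, in the sense of corollary 1, lies between $1-\ln2$ nats ($0.44$ bit) and $\kappa$. We have not determined its value. Whether there is a loss for equally spaced constellations in the presence of noise is also not settled here.

## Appendix I
## Proof of Lemma 3

Remove the edges at all vertices of degree greater than $\Delta$. This changes $\nu$ by at most $2K|G|/\Delta$. Let $\mathcal V$ be the vertex set. By linear programming duality for bipartite matchings, the remaining graph satisfies
$$\nu=\min_{p\in[0,K]^{\mathcal V}}\Psi(p),\qquad\Psi(p)=\sum_xp_x+\sum_{e=xy}(w_e-p_x-p_y)_+.$$
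A subgradient of the convex function $\Psi$ has, at $x$, the coordinate one minus the number of edges at $x$ with a positive bracket. Its norm is at most $\Delta\sqrt{|\mathcal V|}$, and the cube has diameter $K\sqrt{|\mathcal V|}$.

Run $j$ steps of projected subgradient descent from $p=0$, with step size $K/(\Delta\sqrt j)$. The average iterate $\bar p$ has error at most the product of these two bounds divided by $\sqrt j$ [18, Theorem 3.2]. That is,
$$0\le\Psi(\bar p)-\nu\le K\Delta|\mathcal V|/\sqrt j.$$
Each step updates a coordinate from its own value and those of its neighbors. Hence
$$\varphi=\bar p_x+\frac12\sum_{e=xy}(w_e-\bar p_x-\bar p_y)_+,$$
with the sum over the edges at $x$, depends only on $B_{j+3}(x)$. It is at most $K(1+\Delta)$, and its sum over $x$ is $\Psi(\bar p)$. Choose $\Delta$ large and then $j$ large. ■

## Appendix II
## Proof of Lemma 5

The argument is an interpolation in the manner of [19], closed by a maximum principle as in the Hamilton–Jacobi approach [20].

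Capping $P_c$ at the largest weight does not increase the right side of (5). By continuity and scaling, we may then assume that the weights and the $P_c$ lie in $\{0,\ldots,K\}$ for an integer $K$, and that $z_j=\Pr\{P_1\le j\}>0$ for all $j\ge0$.

Define the *price* of a cell by $\pi_c=\nu(G)-\nu(G-c)$. Adding a row $y$ raises $\nu$ by $\max_c(w(y,c)-\pi_c)_+$.

Adding a row never lowers a price [21]. To see this, take optimal matchings of $G+y-c$ and of $G$. The alternating path from $y$ enters cells only through the first matching, so it avoids $c$. Exchanging the matchings along this path gives
$$\nu(G+y-c)+\nu(G)\le\nu(G-c)+\nu(G+y),$$
which is the assertion.

For $t\in[0,1]$, replace each $\lambda_y$ by $t\lambda_y$. For each cell $c$ and each $j\in[K]$, add an independent $\mathrm{Poisson}(\alpha_{cj})$ number of rows with a single edge, of weight $j$, to $c$. Let $F(t,\alpha)$ be the resulting value of $\mathrm E\nu$. Then
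$$\frac{\partial F}{\partial t}=\sum_y\lambda_y\mathrm E\max_c\,(w(y,c)-\pi_c)_+,\qquad\frac{\partial F}{\partial\alpha_{cj}}=\mathrm E(j-\pi_c)_+.$$

Let $\Gamma$ be the first term on the right of (5), and fix $\delta>0$. Since $F\le KM$ and $z_0>0$, the function
$$\Psi(t,\alpha)=F(t,\alpha)-\sum_{c,j}\alpha_{cj}\,\mathrm E(j-P_1)_+-t(\Gamma+\delta)$$
attains its maximum over $t\in[0,1]$ and $\alpha\ge0$. At a maximizer, the right derivatives in $\alpha$ give
$$\mathrm E(j-\pi_c)_+\le\mathrm E(j-P_1)_+\quad\text{for all }c\text{ and }j. \tag{11}$$

The prices are increasing functions of independent counts. By Harris' inequality [22], $\Pr\{\pi_c\ge x_c\text{ for all }c\}\ge\prod_c\Pr\{\pi_c\ge x_c\}$ for any numbers $x_c$. The expression for $\partial F/\partial t$ therefore does not decrease when the prices are replaced by independent copies.

As a function of one price $\pi_c$, the maximum in that expression is a constant plus $(j-\pi_c)_+$ for some integer $j\le K$. By (11), replacing the copies one at a time by the $P_c$ does not decrease the expression either. Thus $\partial F/\partial t\le\Gamma$ at the maximizer, which forces $t=0$.

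At $t=0$, put $\beta_{cj}=\sum_{j'>j}\alpha_{cj'}$. Then
$$\Psi(0,\alpha)=\sum_c\sum_{j=0}^{K-1}\big(1-e^{-\beta_{cj}}-z_j\beta_{cj}\big)\le M\sum_{j=0}^{K-1}(1-z_j+z_j\ln z_j).$$
By (2), $1-z+z\ln z=\mathrm E(1-z)^D$. The last sum is therefore $\mathrm E\min(P_1,\ldots,P_D)$. The resulting bound applies to $\Psi(1,0)=\mathrm E\nu(G)-\Gamma-\delta$. Letting $\delta\to0$ proves (5). ■

## References

[1] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inform. Theory*, vol. 29, pp. 439-441, 1983.

[2] U. Erez, S. Shamai, and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inform. Theory*, vol. 51, pp. 3820-3833, 2005.

[3] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289-293, 1958.

[4] H. Farmanbar and A. K. Khandani, "Precoding for the AWGN channel with discrete interference," arXiv:cs/0703047, 2007.

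[5] W. P. Pierskalla, "The multidimensional assignment problem," *Operations Research*, vol. 16, pp. 422-431, 1968.

[6] G. Friesecke, "A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model," *SIAM J. Math. Anal.*, vol. 51, 2019.

[7] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6967-6978, 2018.

[8] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[9] S. E. Coban, Y. Y. Shkel, and E. Telatar, "Structure and complexity of perfect functional representations," arXiv:2611.25094, 2026.

[10] F. C. Botelho, R. Pagh, and N. Ziviani, "Simple and space-efficient minimal perfect hash functions," in *Proc. WADS*, 2007.

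[11] S. A. Weaver and M. J. H. Heule, "Constructing minimal perfect hash functions using SAT technology," in *Proc. AAAI*, 2020.

[12] M. G. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. A. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inform. Theory*, vol. 47, pp. 569-584, 2001.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. SODA*, 2006.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[15] C. Bordenave, M. Lelarge, and J. Salez, "Matchings on infinite graphs," *Probab. Theory Related Fields*, vol. 157, 2013.

[16] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[17] N. Linial and Z. Luria, "An upper bound on the number of Steiner triple systems," *Random Structures Algorithms*, vol. 43, 2013.

[18] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, vol. 8, 2015.

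[19] M. Bayati, D. Gamarnik, and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs," *Ann. Probab.*, vol. 41, 2013.

[20] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. Henri Lebesgue*, vol. 4, 2021.

[21] L. S. Shapley, "Complements and substitutes in the optimal assignment problem," *Naval Res. Logist. Quart.*, vol. 9, 1962.

[22] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
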